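# Lower Envelopes for the Ratio of the Empirical Distribution Function to the True Distribution Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\Gamma_n$ be the empirical distribution function of the first $n$ terms of an independent uniform sequence. We ask how close $R_n=\sup_{a_n\le t\le1}\Gamma_n(t)/t$ comes to its lower bound 1, and how far from $a_n$ the supremum can be located. Suppose that $0\le a_n\le 1/2$, that $\bar a_n=a_n\vee n^{-1}$ varies by at most a fixed factor between $n$ and $2n$, and that $\varepsilon_n\downarrow0$. Then $(n\bar a_n)^{1/2}(R_n-1)\le\varepsilon_n$ infinitely often a.s. if and only if $\sum n^{-1}\varepsilon_n\log^2(1/\varepsilon_n)=\infty$. The same series governs the reciprocal ratio, the location of the supremum, and the one-sided Kolmogorov–Smirnov statistics. In the Gaussian limit we find that the Brownian paths which stay below 1 until time $\lambda$ have Ornstein–Uhlenbeck capacity of exact order $\lambda^{-1/2}\log^2\lambda$ as $\lambda\to\infty$. This closes a gap left by Csáki, Khoshnevisan and Shi.

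## 1. Introduction and Statement of Results

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. The first $n$ of them have empirical distribution function $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$. Write $I$ for the identity function, $\|f\|_a^b$ for the supremum of $|f|$ on $[a,b]$, $\|f\|$ for $\|f\|_0^1$, and $\log_2n$ for $\log\log n$. In ratios the point $t=0$ is omitted. Put

$$R_n^+=\|\Gamma_n/I\|_{a_n}^1,\qquad R_n^-=\|I/\Gamma_n\|_{a_n\vee\xi_{n1}}^1 .$$

Both are at least 1, because $\Gamma_n(1)=1$.

Wellner (1978) studied the upper limits of these ratios. He found three regimes, according as $na_n/\log_2n$ tends to infinity, is constant, or tends to zero. He also observed that the large values are governed by the endpoint $a_n$. Finer results on large values are due to Shorack and Wellner (1978) and, for tail empirical processes, to Deheuvels and Mason (1990) and Einmahl (1992).

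The identity of Daniels (1945),

$$P(\|\Gamma_n/I\|\le1/\theta)=P(\xi_{nk}\ge k\theta/n\ \text{ for all }k)=1-\theta,\qquad 0<\theta\le1, \tag{1}$$

shows that values very near 1 occur as well. This suggests two questions which do not seem to have been considered. How near to 1 do the $R_n^\pm$ come infinitely often? And how far can the point at which the supremum occurs stray from $a_n$? We answer both by one integral test, which is the same in all three regimes.

The classical result of this kind is due to Hirsch (1965). For a simple random walk and $\varepsilon_n\downarrow0$, the maximum up to time $n$ is below $\varepsilon_n\sqrt n$ infinitely often if and only if $\sum\varepsilon_n/n=\infty$. In view of (1) one might expect that test here, but it is not the right one.

The closest earlier work is that of Csáki, Khoshnevisan and Shi (1999) on a Gaussian counterpart of our problem. Their upper and lower bounds, recalled in (3) below, differ by logarithmic factors, and an exact test depends on just these factors. Lower limits of two-parameter processes are also the subject of Csáki and Shi (1998). We have not been able to consult that paper, and we claim no novelty for the power of $\log n$ implied by Theorem 3.

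Two inequalities underlie the theorems. The first extends (1) to arbitrary boundaries.

**Lemma 1.** *Let $0<\theta<1$, $p_k=k\theta/n$ and $\mu_k=\binom nk p_k^{k-1}(1-p_k)^{n-k-1}$. For all real $g_1,\dots,g_n$,*

$$P(\xi_{nk}\ge p_k-g_k\ \text{ for all }k)\le(1-\theta)\exp\Big(\sum_{k=1}^n\mu_kg_k\Big).$$

*Remark 1.* The proof uses log-concavity of a non-crossing probability as a function of the boundary. Mallein and Miłoš (2015) used this property for Brownian motion. Here (1) allows the tangent plane to be computed exactly.

For the second inequality, let

$$D_n^\pm(a)=\sup_{a\le t\le1}\pm\Big(\frac{\Gamma_n(t)}t-1\Big),\qquad \Psi(\varepsilon)=\varepsilon\log^2(e^2+1/\varepsilon).$$

The function $\Psi$ is increasing, and $\Psi(K\varepsilon)\le K\Psi(\varepsilon)$ for $K\ge1$.

**Lemma 2.** *There are absolute constants $c,C>0$ such that, for either sign and $1/N\le a\le2/3$, the probability*

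$$P\Big(\min_{N\le n\le2N}D_n^\pm(a)\le\varepsilon/\sqrt{Na}\Big)$$

(i) *is at most $C\Psi(\varepsilon)$ if $\varepsilon\ge N^{-1/2}$;*

(ii) *is at least $c\Psi(\varepsilon)$ if $10N^{-1/2}\le\varepsilon\le1$.*

*Remark 2.* Informally, the event asks $\Gamma_n-I$ to keep one sign on about $\log(1/\varepsilon)$ scales of $t$. Adding $sn$ observations spoils each scale with probability of order $\sqrt s$. A block $[N,2N]$ therefore offers about $\log^2(1/\varepsilon)$ separate chances, each of probability about $\varepsilon$.

Put $\bar a_n=a_n\vee n^{-1}$. Our only assumption on the cut-off is

$$0\le a_n\le\tfrac12,\qquad \sup\{|\log(\bar a_m/\bar a_n)|:\ n\le m\le2n\}<\infty. \tag{A}$$

The second condition holds, for example, if $a_n=0$, or if $a_n\downarrow$ and $na_n\uparrow$. The test series is

$$\sum_n n^{-1}\,\varepsilon_n\log^2(1/\varepsilon_n). \tag{2}$$

**Theorem 1.** *Assume* (A) *and $\varepsilon_n\downarrow0$. For either sign,*

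$$P\big((n\bar a_n)^{1/2}(R_n^\pm-1)\le\varepsilon_n\ \text{ i.o.}\big)=0\ \text{ or }\ 1$$

*according as* (2) *converges or diverges.*

**Corollary 1.** *Under* (A), *almost surely,*

$$\liminf_{n\to\infty}\ (\log n)(\log_2n)^\gamma(n\bar a_n)^{1/2}(R_n^\pm-1)=\begin{cases}0,&\gamma\le3,\\ \infty,&\gamma>3.\end{cases}$$

Define the location $\tau_n^\pm$ as the supremum of those $b\in[a_n,1]$ for which $R_n^\pm$ is unchanged when $a_n$ is replaced by $b$.

**Theorem 2.** *Assume* (A) *and $\varepsilon_n\downarrow0$. For either sign,*

$$P\Big(\frac{\tau_n^\pm}{1-\tau_n^\pm}\ge\frac{\bar a_n}{\varepsilon_n^2}\ \text{ i.o.}\Big)=0\ \text{ or }\ 1$$

*according as* (2) *converges or diverges.*

*Example 1.* Let $a_n=0$. Then $R_n^+=\|\Gamma_n/I\|$ is the value at zero of Grenander's density estimator, and $\tau_n^+$ is its first jump. Almost surely, the upper limit of $n\tau_n^+/((\log n)^2(\log_2n)^\gamma)$ is $\infty$ for $\gamma\le6$ and $0$ for $\gamma>6$.

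*Example 2.* Let $na_n=d\log_2n$ for large $n$, with $d>0$. Wellner showed that $\limsup R_n^+$ is a constant greater than 1. By Corollary 1 the lower limit is 1, and $\liminf(\log n)(\log_2n)^\gamma(R_n^+-1)=0$ exactly when $\gamma\le7/2$.

The method applies to the difference as well as to the ratio.

**Theorem 3.** *Let $\varepsilon_n\downarrow0$. For either sign,*

$$P\big(n\|(\Gamma_n-I)^\pm\|^2\le\varepsilon_n\ \text{ i.o.}\big)=0\ \text{ or }\ 1$$

*according as* (2) *converges or diverges. Here $\pm$ denotes the positive or negative part.*

Finally, let $W$ be a Brownian sheet, and let $O_r=e^{-r/2}W(e^r,\cdot)$ be the Ornstein–Uhlenbeck process in Wiener space. The capacity of a set $E$ of paths is

$$\operatorname{Cap}(E)=\int_0^\infty e^{-s}P(O_r\in E\text{ for some }r\in[0,s])\,ds .$$

Let $E_\lambda$ be the set of paths which stay below 1 on $[0,\lambda]$. Csáki, Khoshnevisan and Shi (1999) proved that, for $\lambda>e^e$,

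$$c\lambda^{-1/2}\le\operatorname{Cap}(E_\lambda)\le C\lambda^{-1/2}(\log\lambda)^3\log_2\lambda. \tag{3}$$

Neither bound is sharp.

**Theorem 4.** *There are constants $c,C>0$ such that, for $\lambda\ge e$,*

$$c\lambda^{-1/2}\log^2\lambda\le\operatorname{Cap}(E_\lambda)\le C\lambda^{-1/2}\log^2\lambda .$$

## 2. Proofs

The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such factors. Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. We often use the inequality of Harris (1960): events which are all increasing, or all decreasing, in each $\xi_i$ are positively correlated.

*Proof of Lemma 1.* The order statistics are uniformly distributed on a convex set. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the continuous function

$$V(z)=P(\xi_{nk}\ge z_k\text{ for all }k)$$

is log-concave on $\mathbb R^n$. By (1), $V(p)=1-\theta$.

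Given $\xi_{nk}=s$, the observations below and above $s$ form independent uniform samples. The conditional probability of the other $n-1$ constraints $\xi_{nj}\ge p_j$ is continuous in $s$. At $s=p_k$, two applications of (1) show that it equals $k^{-1}(1-\theta)/(1-p_k)$. Multiplying by the density of $\xi_{nk}$ at $p_k$ gives

$$\partial_kV(p)=-(1-\theta)\mu_k .$$

A concave function which is finite near a point and has all partial derivatives there is differentiable there, and lies below its tangent plane. Apply this to $\log V$. □

The remaining proofs use the log-odds scale. Put

$$u(t)=\frac t{1-t},\qquad x=\ell(t)=\log u(t),\qquad q(t)=\sqrt{t(1-t)},\qquad Z_n(x)=\frac{\sqrt n(\Gamma_n(t)-t)}{q(t)} .$$

Then $dt/dx=q^2$ and $\frac14e^{-|x|}\le q^2\le e^{-|x|}$. The process $e^{x/2}Z_n(x)$ is a martingale in $x$, and $\Gamma_n(t)/t$ is a reverse martingale in $t$. Kolmogorov's inequality gives

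$$P\big(D_n^\pm(b)>2(nu(b))^{-1/2}\big)\le1/4. \tag{4}$$

We can write $\sqrt nZ_n=\sum_{i\le n}\zeta_i$, where $\zeta_i(x)=(1[\xi_i\le t]-t)/q(t)$ has mean 0 and variance 1. With $y_i=\ell(\xi_i)$, $\zeta_i(x)$ equals $e^{-x/2}$ for $x\ge y_i$ and $-e^{x/2}$ for $x<y_i$. Hence

$$|\zeta_i(x)|\le e^{|x|/2},\qquad |\zeta_i(x)|\le e^{(|y_i|-|x-y_i|)/2}. \tag{5}$$

A *window* is a closed interval $J$ of integer length $T\ge1$. Its *cells* are the consecutive closed unit intervals $J_1,\dots,J_T$. It is an *$n$-window* if $J\subset[-\log n,\log n]$. Define

$$\psi_J(x)=\exp\big(-\tfrac12\operatorname{dist}(x,J^c)\big),\qquad U_n(J)=[Z_n\le\psi_J\text{ on }J].$$

Note that $\sum_j\sup_{J_j}\psi_J\le C$.

Replacing every $\xi_i$ by $1-\xi_i$ turns $Z_n(x)$ into $-Z_n(-x)$, except at jumps. Each lemma below therefore has a mirror image for the opposite sign.

**Lemma 3.** *If $0\le a<b$ and $1/n\le b\le1-1/n$, then*

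$$P(\Gamma_n\le I\text{ on }[a,b])\ge c\,\big(u(a\vee n^{-1})/u(b)\big)^{1/2}.$$

*Proof.* Let $\beta(n,j)=P(n\Gamma_n(j/n)=j)$. Then $\beta(n,0)=1$, and Stirling's formula gives $\beta(n,j)\asymp(n/(j(n-j)))^{1/2}$ for $0<j<n$. Conditioning on $\Gamma_n(j/n)$ and using (1), we get

$$P(\Gamma_n\le I\text{ on }[0,j/n])=E\big(1-n\Gamma_n(j/n)/j\big)^+=(1-j/n)\beta(n,j). \tag{6}$$

The last step is de Moivre's formula for the binomial mean deviation.

We now use the classical decomposition by the last point of contact. Let $i=\lfloor na\rfloor$ and $j=\lceil nb\rceil$, so that $i<j<n$. For $0\le k\le i$ the events

$$[\Gamma_n(k/n)=k/n,\ \ \Gamma_n\le I\text{ on }[k/n,j/n]]$$

are a.s. disjoint, since $\Gamma_n>I$ just to the left of a contact point $k/n>0$. Each is contained in the event of the lemma.

Apply (6) to the $n-k$ observations above $k/n$, and use $j-k\le j(n-k)/n$. The $k$th event then has probability

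$$\beta(n,k)\frac{n-j}{n-k}\beta(n-k,j-k)\ge\frac{c\,n\,u(j/n)^{-1/2}}{(k+1)^{1/2}(n-k)^{3/2}}\ge c\,\frac{u(\frac{k+1}n)^{1/2}-u(\frac kn)^{1/2}}{u(j/n)^{1/2}}.$$

Sum over $k$, and note that $(i+1)/n\ge a\vee n^{-1}$ and $u(j/n)\le4u(b)$. □

**Lemma 4.** *Let $J$ be an $n$-window of length $T$, and let $|f_j|\le K$ for $1\le j\le T$. With constants depending only on $K$,*

$$P(Z_n\le f_j\text{ on }J_j\text{ for all }j)\le C\exp\Big(-\frac T2+C\sum f_j^+-c\sum f_j^-\Big).$$

*In particular, $P(U_n(J))\le Ce^{-T/2}$.*

*Proof.* Call the event $B$. Fix a large integer $d=d(K)$. We may assume $T>2d$. Let $p_k=k/(n+1)$ and $q_k=q(p_k)$. Let $k_0\le k\le k_1$ be the indices for which $\ell(p_k)\in J_{d+1}\cup\dots\cup J_{T-d}$. For these indices $nq_k^2\ge e^d/4$. If $d$ is large enough, this has two consequences.

* The spacing of the points $\ell(p_k)$ is $\asymp1/(nq_k^2)$. So the sum of $1/(nq_k^2)$ over any one of these cells, or over its middle half, is $\asymp1$.
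* If $|t-p_k|\le2Kq_k/\sqrt n$, then $|\ell(t)-\ell(p_k)|\le1/4$ and $1/2\le q(t)/q_k\le2$.

Suppose $k_0\le k\le k_1$ and $\ell(p_k)\in J_j$. If $f_j<0$ and $\ell(p_k)$ lies in the middle half of $J_j$, put $h_k=f_j/2$. Otherwise put $h_k=2\max(f_{j-1}^+,f_j^+,f_{j+1}^+)$. Let $g_k=h_kq_k/\sqrt n$.

On $B$ we have $\Gamma_n(t)-t\le g_k$ at $t=p_k-g_k$. Thus $\Gamma_n(t)\le p_k<k/n$, and so $\xi_{nk}>p_k-g_k$.

For the remaining $k$ put $g_k=0$. The constraints $\xi_{nk}\ge p_k$ for these $k$ hold on the intersection of

$$[\Gamma_n\le I\text{ on }[0,p_{k_0}]],\qquad[\Gamma_n\le I\text{ on }[p_{k_1},1-1/n]],\qquad[\xi_{nn}\ge p_n].$$

The last event has probability at least $1/2$. By Lemma 3, the product of the three probabilities is at least

$$cn^{-1}\big(u(p_{k_1})/u(p_{k_0})\big)^{1/2}\ge cn^{-1}e^{T/2}.$$

These three events and $B$ are increasing. Harris's inequality and Lemma 1 with $\theta=n/(n+1)$ now give

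$$cn^{-1}e^{T/2}P(B)\le(n+1)^{-1}\exp\Big(\sum\mu_kg_k\Big).$$

Here $\mu_k=\beta(n+1,k)/q_k^2$, so $\mu_kq_k/\sqrt n\asymp1/(nq_k^2)$. Therefore $\sum\mu_kg_k\le C+C\sum f_j^+-c\sum f_j^-$. □

**Lemma 5.** *If $J$ is an $N$-window of length $T$, then*

$$P\Big(\bigcup_{N\le n\le2N}U_n(J)\Big)\le CT^2e^{-T/2}.$$

*Proof.* Let $w=\psi_J+1/T$ and

$$M_n=\sup_{x\in J}\sqrt{n/N}\,Z_n(x)/w(x),\qquad N\le n\le2N.$$

On $U_n(J)$ we have $M_n\le2$. Since $\sum_j\sup_{J_j}w\le C$, Lemma 4 gives $P(M_n\le4)\le Ce^{-T/2}$.

The supremum is attained, by upper semicontinuity. Let $x_n$ be the smallest maximizer. Then

$$M_{n+1}\ge M_n+\Delta_n,\qquad\Delta_n=\frac{\zeta_{n+1}(x_n)}{\sqrt N\,w(x_n)} .$$

Given $\mathcal F_n$, $\Delta_n$ has mean 0 and variance at most $T^2/N$. Also $|\Delta_n|\le1$ by (5), because $\operatorname{dist}(x,J^c)\le\log N-|x|$ on $J$.

Fix a smooth nonincreasing $\phi$ equal to 1 on $(-\infty,2]$ and to 0 on $[3,\infty)$. By monotonicity and Taylor's formula,

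$$E(\phi(M_{n+1})-\phi(M_n)\mid\mathcal F_n)\le CT^2N^{-1}\,1[M_n\le4].$$

Stop at the first $n\ge N$ for which $U_n(J)$ occurs, or at $2N$ if that comes first. This shows that the probability in question is at most

$$E\phi(M_N)+CT^2N^{-1}\sum_{N\le n<2N}P(M_n\le4)\le CT^2e^{-T/2}.\qquad\square$$

For the matching lower bound we must show that new observations destroy $U_n(J)$ quickly, and that old observations are forgotten.

**Lemma 6.** *Let $J$ be an $m$-window of length $T$.*

(i) *For each $\kappa>0$ there are $K$ and $C$ such that, whenever $m/n\ge e^{\kappa T}$, the variable $S=\sqrt{n/m}\sum_j\sup_{J_j}|Z_n|$ satisfies $P(S>K)\le Ce^{-T}$.*

(ii) *There are absolute constants $d,c>0$ such that, if $J\subset[d-\log m,\log m-d]$, the variable $G=\sum_j(1\wedge\inf_{J_j}Z_m^+)$ satisfies $Ee^{-\lambda G}\le e^{-c\lambda T}$ for $0\le\lambda\le1$.*

*Proof.* Both variables have the form

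$$H=\sum_jH_j\Big(m^{-1/2}\sum_{i\le n}\zeta_i\Big),$$

where $H_j$ is 1-Lipschitz for the supremum norm on $J_j$, and $n=m$ in (ii). By (5),

$$\rho_i\equiv m^{-1/2}\sum_j\sup_{J_j}|\zeta_i|\le Cm^{-1/2}e^{(|y_i|-\operatorname{dist}(y_i,J))/2}\le C .$$

The density of $y_i$ is at most $e^{-|y|}$, so $E\rho_i^2\le CT/m$. The martingale differences $E(H\mid\mathcal F_i)-E(H\mid\mathcal F_{i-1})$ are bounded in modulus by $\rho_i+E\rho_i$. Using $e^z\le1+z+z^2e^{|z|}$, we obtain for all real $\lambda$

$$Ee^{\lambda(H-EH)}\le\exp\big(C\lambda^2e^{C_1|\lambda|}\,Tn/m\big). \tag{7}$$

(i) Doob's inequality gives $E\sup_{J_j}|Z_n|\le C$, so $ES\le CTe^{-\kappa T/2}\le C$. For $\lambda=\kappa T/(2C_1)$ the right side of (7) is bounded. Hence $P(S>ES+2C_1/\kappa)\le Ce^{-T}$.

(ii) Let $[x,x+1]$ be a cell, with $x=\ell(t)$. If $d$ is large, the Berry–Esseen theorem gives $P(Z_m(x)\ge4)\ge c$. On this event, the increment of the martingale $e^{v/2}Z_m(x+v)$ over $0\le v\le1$ has conditional variance

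$$(e-1)\frac{1-\Gamma_m(t)}{1-t}\le e-1 .$$

By Kolmogorov's inequality the martingale stays above 2 with conditional probability at least $1/2$. In that case $Z_m\ge1$ on the cell. Thus $EG\ge cT$.

Now (7) proves the claim for $\lambda$ up to some absolute $\lambda_0>0$. Monotonicity in $\lambda$ extends it to $\lambda\le1$, with a smaller $c$. □

Fix $c_0>0$. Say that events $A_n$, $N\le n<2N$, *fit* an $N$-window $J$ of length $T$ if each $A_n$ is determined by $\Gamma_n$ and

$$A_n\subset U_n(J),\qquad P(A_n)\ge c_0e^{-T/2}.$$

**Lemma 7.** (i) *If the $A_n$ fit $J$, then $P(\bigcup A_n)\ge cT^2e^{-T/2}$, where $c$ depends only on $c_0$.*

(ii) *Let $\mathcal K$ be a set of positive integers. For $k\in\mathcal K$ let $A_n$, $2^k\le n<2^{k+1}$, fit a $2^k$-window $J^{(k)}$ of length $T_k$. Suppose that $T_k\uparrow\infty$, that $\sum_{k\in\mathcal K}T_k^2e^{-T_k/2}=\infty$, and that for some $\Lambda\ge1$*

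$$J^{(k)}\subset J^{(l)}+[-\Lambda(l-k),\Lambda(l-k)]\qquad\text{for }k<l\text{ in }\mathcal K. \tag{8}$$

*Then $P(A_n\text{ i.o.})=1$.*

*Proof.* We first bound the probability of a pair of events. Let $J$ be an $n$-window of length $T$, and let $J'$ be a window with $J\subset J'+[-T/8,T/8]$. Let $1\le m/n\le2^{1+T/8}$ and $s=(m-n)/n$. We claim that

$$P(U_n(J)\cap U_m(J'))\le C\exp\big(-T/2-cT\sqrt{s\wedge1}\big). \tag{9}$$

By Lemma 4 we may assume that $T$ is large and $s\ge T^{-2}$. Let $Z'$ be the standardized process formed from $\xi_{n+1},\dots,\xi_m$. It is independent of $Z_n$, and

$$\sqrt{m/n}\,Z_m=Z_n+\sqrt s\,Z'. \tag{10}$$

Let $J^*$ be the union of the cells in the middle half of $J$. Its length is at least $T/3$. On $J^*$ we have $\psi_J\le e^{-T/8}$ and $\sqrt{m/n}\,\psi_{J'}\le\sqrt2\,(2/e)^{T/16}$, and both bounds are at most $1/T$. So the event in (9) implies

$$Z_n\le\psi_J\ \text{ on }J,\qquad Z_n\le1/T-\sqrt s\,(Z')^+\ \text{ on }J^* .$$

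Let $G$ be the variable of Lemma 6(ii) for $Z'$ and $J^*$. By Lemma 4, the conditional probability of these inequalities given $Z'$ is at most

$$C\exp(-T/2-c\sqrt{s\wedge1}\,G).$$

Lemma 6(ii) applies, because $\log(m-n)\ge\log n-2\log T$ while $|x|\le\log n-T/4$ on $J^*$. Taking expectations proves (9).

For $N\le n<2N$ and $T\le2\log N$ we also have

$$\frac{T^2}N\sum_{n\le m\le2n}e^{-cT\sqrt s}\le\frac{T^2}N\Big(1+n\int_0^\infty e^{-cT\sqrt s}\,ds\Big)\le C. \tag{11}$$

(i) Let $Q=T^2N^{-1}\sum_n1_{A_n}$ and $\pi=T^2e^{-T/2}$. Then $EQ\ge c_0\pi$, and $EQ^2\le C\pi$ by (9) and (11). Hence $P(Q>0)\ge c\pi$.

(ii) Define $Q_k$ and $\pi_k$ in the same way for the $k$th block. We may assume that all $T_k$ are large. Put $\kappa=1/(16\Lambda)$. Let $n\le m$ lie in blocks $k\le l$. There are three cases.

*Case 1: $l-k\le\kappa T_l$ and $T_l\le2T_k$.* Then $\Lambda(l-k)\le T_k/8$, so (9) applies with $T=T_k$. The terms with $m\le2n$ are handled by (11). In each of the at most $1+T_k/8$ blocks $l$, the terms with $m>2n$ contribute at most $C\pi_kT_k^2e^{-cT_k}$. So the sum of $EQ_kQ_l$ over these $l$ is at most $C\pi_k$.

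*Case 2: $l-k\le\kappa T_l$ and $T_l>2T_k$.* Since $Q_k\le T_k^2$, Lemma 4 gives

$$EQ_kQ_l\le CT_k^2\pi_l\le C\pi_ke^{-T_l/8}\le C\pi_ke^{-(l-k)} .$$

*Case 3: $l-k>\kappa T_l$.* Then $m/n\ge e^{\kappa T_l/2}\ge2$. By (10), $A_m$ implies

$$Z'\le\sqrt2\,\big(\psi_{J^{(l)}}+\sqrt{n/m}\,|Z_n|\big)\quad\text{on }J^{(l)}.$$

Without its two end cells, $J^{(l)}$ is an $(m-n)$-window. Take $S$ and $K$ from Lemma 6(i), applied to $J^{(l)}$ and $\kappa/2$. Lemma 4 for $Z'$ gives $P(A_m\mid\mathcal F_n)\le Ce^{-T_l/2}$ on $[S\le K]$. Therefore

$$P(A_n\cap A_m)\le Ce^{-(T_k+T_l)/2}+Ce^{-T_l}.$$

Since $T_l\ge T_k$, this yields $EQ_kQ_l\le C\pi_k\pi_l$.

Let $\Pi_M=\sum_{k\le M}\pi_k$. We have shown that $\sum_{k\le M}Q_k$ has mean at least $c_0\Pi_M$ and second moment at most $C(\Pi_M+\Pi_M^2)$. Since $\Pi_M\to\infty$, the Paley–Zygmund inequality gives $P(\sum Q_k=\infty)>0$. The event $[A_n\text{ i.o.}]$ is invariant under finite permutations of the $\xi_i$. By the Hewitt–Savage law it has probability 1. □

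*Proof of Lemma 2.* (i) We may assume $\varepsilon\le1/6$. Let $T=\lfloor2\log(1/(3\varepsilon))\rfloor$ and $J=[\ell(a),\ell(a)+T]$. This is an $N$-window.

We have $\Gamma_n(t)/t-1=n^{-1/2}e^{-x/2}Z_n(x)$ and $u(a)\le3a$. So for $n\le 2N$ the inequality $D_n^\pm(a)\le\varepsilon/\sqrt{Na}$ implies

$$\pm Z_n(x)\le3\varepsilon e^{(x-\ell(a))/2}\le\psi_J(x)\quad\text{on }J .$$

Now apply Lemma 5.

(ii) Let $T=\lceil2\log(4/\varepsilon)\rceil$, and define $b$ by $u(b)=e^Tu(a)$. Then $u(b)\le32e/\varepsilon^2\le N-1$, so $J=[\ell(a),\ell(b)]$ is an $N$-window. For $0\le a'\le a$ and $N\le n<2N$ define

$$A_n^+(a')=[\Gamma_n\le I\text{ on }[a',b]]\cap[D_n^+(b)\le2(nu(b))^{-1/2}],$$

$$A_n^-(a')=[\Gamma_n\ge I\text{ on }[a'\vee n^{-1},b]]\cap[D_n^-(b)\le2(nu(b))^{-1/2}].$$

By Harris's inequality, Lemma 3 and (4),

$$P(A_n^\pm(a'))\ge c\,\big(u(a'\vee n^{-1})/u(a)\big)^{1/2}e^{-T/2}. \tag{12}$$

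On $A_n^\pm(a')$ we have $\pm Z_n\le0$ on $J$, and

$$D_n^\pm(a)\le2(nu(b))^{-1/2}\le\varepsilon/(2\sqrt{na})\le1/2. \tag{13}$$

Take $a'=a$ and apply Lemma 7(i). □

*Proof of Theorem 1.* By monotonicity, (2) converges if and only if $\sum_k\Psi(\varepsilon_{2^k})<\infty$. For $N=2^k\ge4$ let

$$a=a(k)=(2/N)\vee\max_{N\le n\le2N}a_n .$$

By (A), $\bar a_n\le a\le C\bar a_n$ for $N\le n\le2N$. Also $|\ell(a(l))-\ell(a(k))|\le\Lambda|l-k|$ for some $\Lambda\ge1$. If $\xi_{n1}\ge a_n$ then $R_n^-\ge n\xi_{n1}$, so

$$R_n^-\le2\quad\text{implies}\quad\xi_{n1}\le a. \tag{14}$$

Suppose that (2) converges. We may replace $\varepsilon_n$ by $\varepsilon_n\vee n^{-1/2}$. For large $n\in[N,2N]$, the event in the theorem together with (14) gives

$$D_n^\pm(a)\le R_n^\pm-1\le C\varepsilon_N/\sqrt{Na}.$$

Lemma 2(i) and the Borel–Cantelli lemma finish this case.

Suppose that (2) diverges. Let $\mathcal K$ consist of those $k$ for which $10N^{-1/2}\le\varepsilon_{2N}\le1$. The other $k$ contribute a finite amount to $\sum_k\Psi(\varepsilon_{2N})$.

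For $k\in\mathcal K$ use the construction in Lemma 2(ii) with $\varepsilon=\varepsilon_{2N}$, and put $A_n=A_n^\pm(a_n)$. By (12) these events fit their windows, and the windows satisfy (8). By Lemma 7(ii), $A_n$ occurs infinitely often a.s.

On $A_n$ the ratio defining $R_n^\pm$ is at most 1 on the part of its range below $b$. For the minus sign this uses $\Gamma_n(t)\ge1/n$ for $t\ge\xi_{n1}$. So (13) gives

$$R_n^\pm-1\le\varepsilon/\sqrt{na}\le\varepsilon_n/\sqrt{n\bar a_n}.\qquad\square$$

Corollary 1 follows by taking $\varepsilon_n=K(\log n)^{-1}(\log_2n)^{-\gamma}$ for large $n$, with arbitrary $K>0$.

*Proof of Theorem 2.* Suppose that (2) diverges. On the events $A_n$ just constructed, the ratio is at most 1 below $b$ and equals 1 at $t=1$. Hence $\tau_n^\pm\ge b$. Since $u(b)\ge\bar a_n/\varepsilon_n^2$, the assertion follows.

Suppose that (2) converges. Again assume $\varepsilon_n\ge n^{-1/2}$, and keep the notation $N$ and $a$. Put $L=c\varepsilon_N^{-2}$, with a fixed $c\le1$ so small that $Lu(a)<\bar a_n/\varepsilon_n^2$ for $N\le n\le2N$. For large $N$ we have $3\le L\le N$. Now define $b$ by $u(b)=Lu(a)$. By the Borel–Cantelli lemma it suffices to prove

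$$P(\tau_n^\pm>b\text{ for some }N\le n\le2N)\le C\Psi(L^{-1/2}). \tag{15}$$

Let

$$\Theta=\max_{N\le n\le2N}\|\Gamma_n/I-1\|_b^1,\qquad V=\Theta\sqrt{Nu(b)} .$$

The sequence $n\|\Gamma_n/I-1\|_b^1$ is a submartingale. Doob's inequality, first in $n$ and then in $t$, gives $EV^2\le32$. In particular $P(\Theta>1/2)\le C/L$.

List in order of appearance the $\xi_i$ which fall in $[0,b]$, and divide them by $b$. This gives an independent uniform sequence, whose statistics we mark with a tilde. It is independent of $\mathcal G=\sigma(\Gamma_n(t):t\ge b,\ n\ge1)$, and $\Theta$ is $\mathcal G$-measurable.

Suppose that $\Theta\le1/2$ and $\tau_n^\pm>b$. Then $R_n^+\le1+\Theta$, or respectively $R_n^-\le1/(1-\Theta)$. In view of (14), $D_n^\pm(a)\le\Theta$. Moreover $\nu=n\Gamma_n(b)$ lies in $[Nb/2,3Nb]$, and

$$\frac{\tilde\Gamma_\nu(s)}s=\frac{\Gamma_n(bs)/(bs)}{\Gamma_n(b)/b},\qquad 0<s\le1 .$$

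Hence $\tilde D_\nu^\pm(a/b)\le4\Theta$.

The possible values of $\nu$ are covered by three intervals $[N',2N']$, with $N'=2^i\lceil Nb/2\rceil$ and $i=0,1,2$. For each of them

$$L/4\le N'\le4Nb,\qquad 1/N'\le a/b=a+(1-a)/L\le2/3 .$$

Thus $\varepsilon'=(2+8V)L^{-1/2}$ is at least $(N')^{-1/2}$ and at least $4\Theta\sqrt{N'a/b}$. Apply Lemma 2(i) to the new sequence, conditionally on $\mathcal G$. The left side of (15) is at most

$$C/L+C\,E\Psi(\varepsilon')\le C/L+C\,E(2+8V)\,\Psi(L^{-1/2})\le C\Psi(L^{-1/2}).\qquad\square$$

*Proof of Theorem 3.* By reflection we need only treat the plus sign. Let $N=2^k$.

If (2) converges, assume $\varepsilon_n\ge n^{-1/2}$ as before. Take $T=\lfloor2\log(1/(4\varepsilon_N))\rfloor$ and $J=[-T/2,T/2]$, which is an $N$-window for large $N$. For $N\le n\le2N$ the event in the theorem implies

$$Z_n(x)\le2\sqrt{\varepsilon_N}\,e^{|x|/2}\le\psi_J(x)\quad\text{on }J .$$

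Lemma 5 and the Borel–Cantelli lemma apply.

If (2) diverges, take $\mathcal K$ and $\varepsilon=\varepsilon_{2N}$ as in the proof of Theorem 1. Let $T=\lceil2\log(4/\varepsilon)\rceil$, $J=[-T/2,T/2]$ and $\ell(b)=T/2$. Put

$$A_n=[\Gamma_n\le I\text{ on }[1-b,b]]\cap\big[\Gamma_n-I\le\sqrt{\varepsilon/n}\text{ on }[0,1-b]\cup[b,1]\big].$$

Since $2u(b)^{-1/2}\le\sqrt\varepsilon$, (4) and its mirror image show that the second event has probability at least $1/2$. By Harris's inequality and Lemma 3, the $A_n$ fit $J$. The windows are nested, so Lemma 7(ii) applies. On $A_n$ we have $n\|(\Gamma_n-I)^+\|^2\le\varepsilon_n$. □

*Proof of Theorem 4.* By stationarity of $O$ and a union bound,

$$\operatorname{Cap}(E_\lambda)\asymp P(O_r\in E_\lambda\text{ for some }0\le r\le\log2).$$

Put $\varepsilon=\lambda^{-1/2}$ and $Y=\min_{1\le s\le2}s^{-1}\max_{0\le v\le1}W(s,v)$. By scaling, the last probability lies between $P(Y\le\varepsilon/2)$ and $P(Y<\varepsilon)$.

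The sequential empirical process converges weakly to the Kiefer process (Bickel and Wichura, 1971). Comparing covariances, we get

$$N^{-1/2}\lfloor Ns\rfloor\Big(\frac{\Gamma_{\lfloor Ns\rfloor}(t)}t-1\Big)\Rightarrow W\Big(s,\frac{1-t}t\Big)$$

in the supremum norm on $[1,2]\times[\frac12,1]$. Hence $\min_{N\le n\le2N}\sqrt N\,D_n^+(1/2)$ converges in distribution to $Y$.

The constants in Lemma 2 do not depend on $N$. The portmanteau theorem therefore gives $P(Y<\varepsilon)\le C\Psi(\varepsilon)$ and $P(Y\le\varepsilon/2)\ge c\Psi(\varepsilon)$. Finally, $\Psi(\lambda^{-1/2})\asymp\lambda^{-1/2}\log^2\lambda$ for $\lambda\ge e$. □
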